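# Optimal deterministic learning of trees using separator and path queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A separator query on a hidden tree asks whether a node lies on the path between two other nodes. For trees with $n$ nodes and degree at most $d$, Jagadish and Sen (2013) gave a deterministic reconstruction algorithm with $O(dn^{3/2}\log n)$ queries, and a lower bound of $\Omega(dn)$. We close this gap: the deterministic query complexity is $\Theta(n^{4/3}+dn)$ for every $d\ge3$. We also settle the directed version, where a query asks whether one node is an ancestor of another. There the answer is $\Theta(\sqrt d\,n^{3/2})$ for every $d\ge2$. Both algorithms are explicit, and their running times match these bounds. Randomized algorithms need only $O(dn\log n)$ queries, so randomness saves a polynomial factor even on binary trees. Our algorithms use a test that resembles the partially-correct queries that Bello and Honorio introduced for causal Bayes nets.

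## 1 Introduction

**Motivation.** Consider a faithful Bayesian network whose graph is a rooted tree. Two elementary tests reveal its structure. An observational test asks whether $X_x$ and $X_z$ are independent given $X_y$, which holds exactly when $y$ separates $x$ from $z$. An interventional test asks whether acting on $X_i$ affects $X_j$, which reveals a directed path from $i$ to $j$. These are a *separator query* and a *path query*.

If the tree has bounded degree, a nearly linear number of queries of either kind suffices. However, the known algorithms that achieve this pick random nodes in order to find a balanced cut. We determine the cost of the problem when such choices are unavailable.

**Related work.** Jagadish and Sen [8] studied separator queries. Besides a randomized algorithm, they gave a deterministic one with $O(dn^{3/2}\log n)$ queries and proved a lower bound of $\Omega(dn)$. Counting labelled trees gives $\Omega(n\log n)$. To our knowledge, the polynomial gap between these bounds has remained open for every constant $d\ge3$.

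For path queries, Wang and Honorio [12] gave a randomized algorithm with $O(dn\log^2n)$ queries. Afshar et al. [2] obtained $O(n\log n)$ for constant $d$, and Roychoudhury and Yadav [10] obtained $O(dn\log n)$ in general. Both [2] and [10] prove a lower bound of $\Omega(dn+n\log n)$. The deterministic algorithm of [10] takes $O(wn+n\log n)$ queries on trees with $w$ leaves, which is quadratic in the worst case. With the stronger distance queries, randomness does not change the order of the complexity for trees [4].

Path queries also appear in the work of Bello and Honorio [5] on causal Bayes nets. Their *partially-correct* path query must be right only in two extreme cases: a parent, and a non-ancestor. An order-theoretic step, the transitive reduction, then makes its other answers irrelevant. For trees they invoke the randomized algorithm of [12], and they consider neither separator queries nor deterministic complexity. Our test for subtree sizes resembles their query, in that it is reliable only on very large and very small subtrees.

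Several ingredients are borrowed. Recursion on balanced cuts is used in [8, 10, 12]. Expanders replace random pivots in the nuts-and-bolts problem [3]. Our expander is a variant of the Wenger graph [13], whose spectrum is computed in [6]. We use the frequent-elements algorithm of Misra and Gries [9], and a version of it for chains. A related procedure for extracting one long chain appears in [7, Theorem 4].

**Contributions.** We determine the deterministic query complexity in both models, up to absolute constants and for all degrees (Table 1). In particular, no deterministic algorithm is nearly linear in either model. Moreover, separator queries are polynomially stronger than path queries for deterministic algorithms, although the randomized complexity is $\Theta(n\log n)$ for both when $d$ is constant.

*Table 1: Deterministic query complexity. Here $d$ bounds the degree for separator queries and the number of children for path queries, and $w$ is the number of leaves.*

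| Query | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Separator | $\Omega(dn+n\log n)$ | $O(dn^{3/2}\log n)$ [8] | $\Theta(n^{4/3}+dn)$ (Thms. 2, 4) |
| Path | $\Omega(dn+n\log n)$ | $O(wn+n\log n)$ [10] | $\Theta(\sqrt d\,n^{3/2})$ (Thms. 1, 3) |

## 2 Preliminaries

Let $T$ be a rooted tree on a set $V$ of $n$ nodes, with edges directed away from the root. We write $i\preceq j$ if $i$ is an ancestor of $j$, where $i=j$ is allowed. Two nodes are *comparable* if one is an ancestor of the other. A *chain* is a set of pairwise comparable nodes. A *top* of a set $A$ is a member with no proper ancestor in $A$, and a *bottom* is a member with no proper descendant in $A$.

**Definition 1 (Path query).** $Q(i,j)=1$ if $i\preceq j$, and $Q(i,j)=0$ otherwise.

**Definition 2 (Separator query).** For distinct nodes $x,y,z$, we have $S(x,y,z)=1$ if $y$ lies on the undirected path between $x$ and $z$, and $S(x,y,z)=0$ otherwise.

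**Separator queries simulate path queries.** Root an undirected tree at any node $\rho$. Then $Q(i,j)=S(\rho,i,j)$ when $\rho,i,j$ are distinct, and the other cases need no query. Separator queries offer one more operation. Call two proper descendants of $v$ *$v$-equivalent* if they descend from the same child of $v$. For distinct $x,z$, this is the condition $S(x,v,z)=0$. Thus membership in a child's subtree can be tested before that child is known.

A *piece* is a nonempty set $U\subseteq V$ that induces a connected subgraph, and hence a rooted tree. Write $N=|U|$ and $U_v=\{x\in U:v\preceq x\}$. A node $v\in U$ is *heavy* if $|U_v|>N/2$, and *small* if $|U_v|\le N/16$. The heavy nodes form a path that starts at the root of $U$. We call this path the *spine*, and its last node the *centroid*.

For $N\ge2$, a *split* of $U$ is a partition into pieces of at most $\lceil N/2\rceil$ nodes, together with the edges joining different pieces. Splitting recursively reveals every edge of $T$.

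**Definition 3 ($e$-partially-correct size query).** A test on the nodes of a piece is an $e$-partially-correct size query if it rejects at most $e$ heavy nodes and accepts at most $e$ small nodes.

Nothing is required on nodes that are neither heavy nor small.

### 2.1 Assumptions

**Assumption 1 (Degree).** In the path model, every node has at most $d$ children, where $2\le d<n$, and the goal is the directed edge set. In the separator model, the tree is undirected with maximum degree at most $d$, where $3\le d<n$.

**Assumption 2 (Exact oracle).** The set $V$ is known, queries may be adaptive, and all answers are correct.

Running times refer to a RAM with $O(\log n)$-bit words and unit-cost queries. All hidden constants are independent of $n$ and $d$.

## 3 Algorithms and Query Complexity

Both algorithms first skip most of the spine, and then walk down what remains. Elementary subroutines are given in Appendix B, and the proofs are in Appendix C.

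### 3.1 Algorithm for Skipping Most of the Spine

To test a node $v$, we count its descendants among about $q$ nodes, its neighbours in a fixed expander.

**Proposition 1.** *Let $U$ be a piece with $N\ge2$ nodes, and let $N^{1/3}\le q\le N$. A $(512N/q)$-partially-correct size query can be evaluated on all of $U$ deterministically, with $O(Nq)$ path queries and time.*

There may be too many accepted nodes to verify one by one. However, among any 16 pairwise incomparable nodes, at least one is small. Discarding such sets therefore loses few nodes in total.

> **Algorithm 1 (Skip).** *Input:* a piece $U$ and the nodes accepted by a size query.
>
> 1. Start with no chains. Add the accepted nodes one at a time, each as a new chain. After each addition, repeat the following while there are 16 chains:
>    - if two chains have comparable bottoms, merge them;
>    - otherwise, discard all 16 bottoms and drop any empty chains.
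> 2. In each remaining chain, find the deepest heavy node, if any, by binary search.
> 3. Return the deepest node found, or the root of $U$ if none was found.

**Proposition 2.** *Given the answers of an $e$-partially-correct size query, Algorithm 1 uses $O(N\log N)$ path queries and time. It returns a heavy node with at most $17e$ heavy proper descendants.*

### 3.2 Learning with Path Queries

> **Algorithm 2 (Split by path queries).** *Input:* a piece $U$ with $N\ge2$.
>
> 1. Apply Proposition 1 with $q=\sqrt{N\min\{d,N\}}$, and let $v$ be the output of Algorithm 1.
> 2. Find the children of $v$ and their subtrees. If a child is heavy, replace $v$ by it and repeat this step.
> 3. Record the edges from $v$ to its children. Return their subtrees and $(U\setminus U_v)\cup\{v\}$.

**Theorem 1.** *Applied recursively, Algorithm 2 learns any rooted tree with at most $d$ children per node, using $O(\sqrt d\,n^{3/2})$ path queries and time.*

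This already improves the bound of [8] by a factor of $\sqrt d\log n$, with a weaker oracle.

### 3.3 Learning with Separator Queries

Algorithm 2 scans the whole piece at every step. With separator queries, one scan pays for many steps. We divide the nodes into groups and keep a top of each group as its *leader*. Once all leaders lie in the subtree we wish to enter, the root of that subtree must itself be a leader.

> **Algorithm 3 (Walk).** *Input:* a piece $R$ and an integer $b\ge1$.
>
> 1. Partition $R$ into $g=\lceil |R|/b\rceil$ nonempty groups of at most $b$ nodes. Choose a top of each group as its leader. Let $v$ be the root of $R$.
> 2. Repeat at most $b$ times:
>    - (i) Look for a $v$-equivalence class containing more than $g/2$ leaders. If there is none, stop. Otherwise let $z$ be one of these leaders.
>    - (ii) Call $x$ *live* if $x=z$, or if $x\notin\{v,z\}$ and $S(x,v,z)=0$. A leader *fails* if it is not live. In each group whose leader fails, delete all nodes that are not live, and choose a top of the remaining nodes, if any, as the new leader.
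>    - (iii) Replace $v$ by a top of the set of leaders. If at least $g$ leaders have failed so far, stop.
> 3. Return $v$.

**Proposition 3.** *Algorithm 3 uses $O(|R|+b)$ separator queries and time. Its output $v$ satisfies $|R_v|>g/2$, and at least one of the following holds:*

1. *$v$ lies $b$ levels below the root of $R$;*
2. *every child $v'$ of $v$ in $R$ satisfies $|R\setminus R_{v'}|\ge g/2$.*

The walk follows a majority of the leaders, so it may leave the spine. If it does, it ends in a subtree of more than $g/2$ nodes, and cutting off that subtree is also progress.

> **Algorithm 4 (Split by separator queries).** *Input:* a piece $U$ with $N\ge2$.
>
> 1. Apply Proposition 1 with $q=N^{1/3}$, and let $h$ be the output of Algorithm 1. If $h$ is not the root of $U$, record the edge into $h$ and set aside $U\setminus U_h$. Put $R=U_h$ and $b=\lceil N^{1/3}\rceil$.
> 2. While $|R|>N/2$, let $v$ be the output of Algorithm 3 on $(R,b)$, and apply the first case that fits:
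>    - (a) If $|R_v|\le N/2$, record the edge into $v$, set aside $R_v$, and remove it from $R$.
>    - (b) If $v$ has a child $v'$ in $R$ with $|R_{v'}|>N/2$, record the edge $(v,v')$, set aside $R\setminus R_{v'}$, and put $R=R_{v'}$.
>    - (c) Otherwise, record the edges from $v$ to its children in $R$, set aside their subtrees, remove these from $R$, and leave the loop.
> 3. Return $R$ and all pieces set aside.

**Theorem 2.** *Applied recursively, Algorithm 4 learns any tree of maximum degree at most $d$, using $O(n^{4/3}+dn)$ separator queries and time.*

### 3.4 Matching Lower Bounds

**Theorem 3.** *For $2\le d<n$, every deterministic algorithm that learns all rooted trees with at most $d$ children per node makes $\Omega(\sqrt d\,n^{3/2})$ path queries on some such tree.*

**Theorem 4.** *For $3\le d<n$, every deterministic algorithm that learns all trees of maximum degree at most $d$ makes $\Omega(n^{4/3}+dn)$ separator queries on some such tree.*

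Both proofs use an adversary that builds the tree from the root down, and declares unplaced nodes incomparable whenever they are queried together. Before a node can become an ancestor of all unplaced nodes, those declared incomparable with it are moved to a side branch.

## 4 Extensions

**Unknown degree.** Algorithm 4 does not use $d$, and Algorithm 2 uses it only to choose $q$. For the latter, try $\hat d=2,4,8,\dots$, and abandon an attempt as soon as some node is found to have more than $\hat d$ children. An attempt costs $O(\sqrt{\hat d}\,n^{3/2})$, so Theorem 1 holds without knowledge of $d$.

**On the number of random bits.** Suppose an algorithm uses $r$ random bits and at most $m$ queries, and succeeds with probability greater than $1/2$. Running it on all seeds and returning the majority output takes $2^rm$ deterministic queries. Hence, for constant $d$, achieving $m=n^{1+o(1)}$ requires $r\ge(\frac12-o(1))\log_2n$ with path queries, and $r\ge(\frac13-o(1))\log_2n$ with separator queries.

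**General graphs.** On a tree, the betweenness oracle of [1] is a separator oracle. Theorem 4 thus gives a deterministic lower bound of $\Omega(n^{4/3})$ for reconstructing connected graphs of maximum degree three in that model.

## 5 Future Work

The exact trade-off between random bits and queries remains open. Our algorithms are also highly sequential, and it would be useful to know how many rounds of queries a deterministic subquadratic algorithm needs. Finally, we have not optimized the constants, which are large.

## References

[1] M. Abrahamsen, G. Bodwin, E. Rotenberg, and M. Stöckel. Graph reconstruction with a betweenness oracle. *STACS*, 2016.

[2] R. Afshar, M. T. Goodrich, P. Matias, and M. C. Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. *ESA*, 2020. arXiv:2006.15259.

[3] N. Alon, M. Blum, A. Fiat, S. Kannan, M. Naor, and R. Ostrovsky. Matching nuts and bolts. *SODA*, 1994.

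[4] P. Bastide and C. Groenland. Optimal distance query reconstruction for graphs without long induced cycles. arXiv:2306.05979, 2023.

[5] K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*, 2018. arXiv:1706.00754.

[6] S. M. Cioabă, F. Lazebnik, and W. Li. On the spectrum of Wenger graphs. *J. Combin. Theory Ser. B*, 107, 2014.

[7] I. van der Hoog and D. Rutschmann. Tight bounds for sorting under partial information. *FOCS*, 2024. arXiv:2404.08468.

[8] M. Jagadish and A. Sen. Learning a bounded-degree tree using separator queries. *ALT*, 2013.

[9] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

[10] J. Roychoudhury and J. Yadav. Efficient algorithms for sorting in trees. arXiv:2205.15912, 2022.

[11] J. Vuillemin. A data structure for manipulating priority queues. *Communications of the ACM*, 21, 1978.

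[12] Z. Wang and J. Honorio. Reconstructing a bounded-degree directed tree using path queries. arXiv:1606.05183, 2016.

[13] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B*, 52, 1991.

---

# Supplementary Material

## Appendix A: Discussion

**Where the exponents come from.** Informally, spending $nq$ queries leaves about $n/q$ spine nodes to visit. With path queries each visit costs $dn$, and $nq+dn^2/q$ is smallest at $q=\sqrt{dn}$. With separator queries, maintaining groups of size $b$ costs $nb$ in total, and each visit costs $n/b$. The sum $nq+nb+n^2/(qb)$ is smallest at $q=b=n^{1/3}$.

**Noisy answers.** Suppose answers are independently wrong with probability at most $1/2-\eta$. Taking the majority of $O(\eta^{-2}\log(n/\delta))$ repetitions of each query makes both algorithms succeed with probability at least $1-\delta$, by Hoeffding's inequality and a union bound. We do not claim the lower bounds in that setting, since noise can supply random bits.

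## Appendix B: Algorithms

**Lemma 1.** *Let $U$ be a piece with $N$ nodes, and let $v\in U$. The following can be computed, in time proportional to the stated number of queries.*

- *(a) A top, or a bottom, of a nonempty set $A$, with $O(|A|)$ path queries.*
- *(b) The set $U_v$, and the parent of $v$ if $v$ is not the root of $U$, with $O(N)$ path queries.*
- *(c) The $j$ children of $v$ in $U$ and their subtrees, with $O((j+1)N)$ path queries.*
- *(d) For $A\subseteq U_v\setminus\{v\}$ and an integer $t\ge1$, all $v$-equivalence classes of $A$ with more than $|A|/(t+1)$ nodes, with $O(t|A|)$ separator queries.*

*Proof.* (a) Scan $A$, starting with its first node as the current node. Replace the current node whenever the scanned node is an ancestor of it. The final node $x$ is an ancestor of every node that was ever current. A proper ancestor $y\in A$ of $x$ would therefore have become current when scanned. This gives $x\preceq y$, a contradiction. Bottoms are symmetric.

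(b) Query $v$ against all nodes in both directions. The parent is the bottom of the set of proper ancestors.

(c) Starting from $U_v\setminus\{v\}$, repeatedly find a top and remove its subtree. Each top found is a child of $v$.

(d) This is the algorithm of [9]. Keep piles of equivalent nodes. Each new node joins the pile of its class, or starts a new pile. When there are $t+1$ nonempty piles, remove one node from each. This happens at most $|A|/(t+1)$ times, so every larger class still has a pile at the end. Compare all of $A$ with one node from each of the at most $t$ final piles. ∎

**Lemma 2.** *Fix $\gamma>1$. If a piece of size $N$ can be split at cost at most $KN^\gamma$, then recursive splitting of $V$ costs $O(Kn^\gamma)$.*

*Proof.* For $N\ge2$ we have $\lceil N/2\rceil\le2N/3$. So the pieces at recursion depth $j$ are disjoint and have size at most $(2/3)^jn$. Together they cost at most $Kn\,((2/3)^jn)^{\gamma-1}$. Sum over $j$. ∎

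## Appendix C: Detailed Proofs

### C.1 Proof of Proposition 1

Let $M$ be the least power of two with $M\ge N$. Replace $q$ by the least power of two that is at least $\max\{q,M^{1/3}\}$. This increases $q$ by a factor of at most four, and now $M^{1/3}\le q\le M$. It suffices to prove the proposition for this $q$.

Let $G$ be an $\mathbb F_2$-vector space of size $\ell=M/q$. Since $\ell\le q^2$, we can fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_q^2\to G$, namely a coordinate projection. Identify $U$ with a subset of $\Omega=\mathbb F_q\times G$, which has size $M$. For $v=(\alpha,\beta)\in\Omega$, define
$$\Gamma(v)=\{(x,\ \beta+\pi(\alpha x,\alpha x^2)):x\in\mathbb F_q\}.$$

**Lemma 3.** *For every $B\subseteq\Omega$,*
$$\sum_{v\in\Omega}\Big(|\Gamma(v)\cap B|-\frac{q|B|}{M}\Big)^2\le2q|B|.$$

*Proof.* Let $f$ be the indicator of $B$, and let $F(v)=|\Gamma(v)\cap B|$. For a character $\psi$ of $G$, put
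$$\hat f(x,\psi)=\ell^{-1/2}\sum_{\beta\in G}f(x,\beta)\psi(\beta),$$
and define $\hat F$ likewise. All characters take values $\pm1$, and
$$\hat F(\alpha,\psi)=\sum_{x\in\mathbb F_q}\psi(\pi(\alpha x,\alpha x^2))\,\hat f(x,\psi).$$
For each $\alpha$, the average of $F(\alpha,\cdot)$ is $|B|/\ell=q|B|/M$. By Parseval's identity, the sum in the lemma equals $\sum_{\psi\ne1}\sum_\alpha\hat F(\alpha,\psi)^2$.

Fix $\psi\ne1$ and a nontrivial additive character $\chi$ of $\mathbb F_q$. Since $\pi$ is onto, there is $(\xi_1,\xi_2)\ne(0,0)$ with $\psi(\pi(y_1,y_2))=\chi(\xi_1y_1+\xi_2y_2)$. The polynomial $p(x)=\xi_1x+\xi_2x^2$ takes each value at most twice. Parseval's identity on $\mathbb F_q$ gives
$$\sum_\alpha\hat F(\alpha,\psi)^2=q\sum_{y\in\mathbb F_q}\Big(\sum_{x:\,p(x)=y}\hat f(x,\psi)\Big)^2\le2q\sum_x\hat f(x,\psi)^2.$$
Sum over $\psi$ and use $\sum_{x,\psi}\hat f(x,\psi)^2=|B|$. ∎

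The size query accepts $v\in U$ if $|\Gamma(v)\cap U_v|\ge q/8$. This takes at most $q$ path queries per node.

*Heavy nodes.* Let $B$ be the subtree of the centroid. Then $|B|>N/2>M/4$, so $q|B|/M>q/4$. Every heavy $v$ has $B\subseteq U_v$. If such a $v$ is rejected, then $|\Gamma(v)\cap B|<q/8$, and $v$ contributes more than $(q/8)^2$ to the sum in Lemma 3. Hence at most $128N/q$ heavy nodes are rejected.

*Small nodes.* The small nodes are partitioned into the subtrees $B_1,B_2,\dots$ of the topmost small nodes. Each satisfies $q|B_i|/M\le q/16$. An accepted $v\in B_i$ has $U_v\subseteq B_i$, so $|\Gamma(v)\cap B_i|\ge q/8$. It therefore contributes at least $(q/16)^2$ to the sum for $B_i$. Thus $B_i$ contains at most $512|B_i|/q$ accepted nodes, and the total is at most $512N/q$.

*Time.* An irreducible polynomial defining $\mathbb F_q$ can be found by trial division in time $O(q^{3/2}\log q)=O(Nq)$. For fixed $\alpha$, the map $x\mapsto\pi(\alpha x,\alpha x^2)$ is $\mathbb F_2$-linear. Its values on a basis take $O(\log^2q)$ time, after which $\Gamma(v)$ can be listed in $O(q)$ time. ∎

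### C.2 Proof of Proposition 2

If two chains have comparable bottoms, then all their nodes are ancestors of the deeper bottom. Their union is thus a chain.

Each discarding step removes 16 pairwise incomparable accepted nodes. Their subtrees are disjoint, so one of them is small. Hence there are at most $e$ such steps, and at most $16e$ nodes are discarded. A heavy proper descendant of the output was either rejected or discarded, so there are at most $17e$ of them.

Store each chain in a binomial heap [11], which supports merging, finding the bottom and deleting the bottom with $O(\log N)$ comparisons and time. A comparison within a chain is one path query. The number of chains plus the number of stored nodes rises by two with each addition, and falls with each merge or discarding step. So Step 1 costs $O(N\log N)$.

At most 15 chains remain. Sort each of them. Its heavy nodes form an initial segment, and testing a node for heaviness costs $O(N)$. Thus Steps 2 and 3 also cost $O(N\log N)$. ∎

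### C.3 Proof of Proposition 3

We show that the following hold at the start of each iteration and at termination:

- (I1) no node of $R_v$ has been deleted;
- (I2) every leader belongs to $R_v$;
- (I3) every nonempty group has a leader, which is a top of that group.

They hold initially. Suppose Step (i) finds $z$, and let $v'$ be the child of $v$ with $z\in R_{v'}$. A node is live exactly when it lies in the component of $T-v$ containing $z$. So the live nodes of $R$ are exactly $R_{v'}$, and after Step (ii) the three statements hold with $v'$ in place of $v$.

In particular, $v'$ is still in its group. The leader of that group is both a descendant of $v'$ and a top of the group, so it equals $v'$. As all leaders lie in $R_{v'}$, the node $v'$ is their only top. Step (iii) therefore moves to $v'$.

The output satisfies $|R_v|>g/2$, since either $R_v=R$, or $R_v$ contained more than $g/2$ leaders when it was entered. There are three ways to stop.

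- If $b$ moves were made, then statement 1 holds.
- If at least $g$ leaders failed, these are distinct deleted nodes. They lie outside $R_v$ by (I1), so statement 2 holds.
- If Step (i) found no class, let $v'$ be any child of $v$. At least $g/2$ of the $g$ groups have no leader in $R_{v'}$. Each such group either has a leader outside $R_{v'}$, or has lost all its nodes, which lie outside $R_v$ by (I1). So statement 2 holds.

By Lemma 1(a), Step 1 costs $O(|R|)$. Step (i) is Lemma 1(d) with $t=1$, applied to the leaders other than $v$. Hence an iteration costs $O(g)$, plus $O(b)$ for each failed leader. Fewer than $2g$ leaders fail in total. The overall cost is $O(|R|+bg)=O(|R|+b)$. ∎

### C.4 Proof of Theorem 1

Step 2 ends at the centroid. Its child subtrees have at most $N/2$ nodes, and the remaining piece has at most $N-(\lfloor N/2\rfloor+1)+1=\lceil N/2\rceil$ nodes. So the output is a split.

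Let $d'=\min\{d,N\}$. By Propositions 1 and 2, Step 1 costs $O(Nq+N\log N)$, and Step 2 is executed $O(N/q)$ times. Each execution costs $O(d'N)$ by Lemma 1(c). With $q=\sqrt{d'N}$, the total is $O(\sqrt d\,N^{3/2})$. Lemma 2 completes the proof. ∎

### C.5 Proof of Theorem 2

Every update cuts recorded tree edges, so all the sets produced are pieces. Each piece set aside has at most $N/2$ nodes, and the final $R$ has at most $\lceil N/2\rceil$. So the output is a split.

By Propositions 1 and 2, Step 1 costs $O(N^{4/3})$, and $h$ has $O(N^{2/3})$ heavy descendants in $U$.

*Number of iterations.* In each call to Algorithm 3 we have $g\ge N/(2b)$. By Proposition 3, case (a) removes more than $g/2$ nodes from $R$. Case (b) either removes at least $g/2$ nodes, or moves the root of $R$ down by more than $b$ levels.

At most $4b$ iterations can remove $N/(4b)$ or more nodes. The root of $R$ starts at $h$, never moves up, and is always heavy in $U$. So it moves down by more than $b$ levels only $O(N^{2/3}/b)$ times. Altogether there are $O(N^{1/3})$ iterations.

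*Cost of the iterations.* The child in case (b) is found, or shown not to exist, by Lemma 1(d) with $t=1$, followed by Lemma 1(a). Hence each iteration costs $O(N)$, apart from the work in case (c), which occurs at most once.

In case (c), apply Lemma 1(d) to $R_v\setminus\{v\}$ with $t=b$. This costs $O(N^{4/3})$, and every child subtree that it does not list has at most $N^{2/3}$ nodes. Classify each remaining node by comparing it with one representative of each unlisted class seen so far. Charge this work to the node, as a *fee* of $O(\min\{d,N\})$. The children themselves are the tops of the classes, and cost $O(N)$ in total.

*The recursion.* Excluding fees, a split costs $O(N^{4/3})$, so the whole recursion costs $O(n^{4/3})$ by Lemma 2.

A node that pays a fee in a piece of size $N$ moves to a piece of size at most $N^{2/3}$. Its first three fees total $O(d)$. Afterwards its piece has at most $n^{8/27}$ nodes, and the recursion has depth $O(\log n)$. Its later fees therefore total $O(n^{8/27}\log n)=O(n^{1/3})$. Summing over all nodes gives $O(dn+n^{4/3})$. ∎

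### C.6 The Adversary for Theorems 3 and 4

We may assume that $n$ exceeds any fixed constant, since at least one query is always needed. Let $\varepsilon=10^{-3}$. The adversary has an integer parameter $k$ and a real parameter $a$ such that
$$1\le k\le n,\qquad 1\le a\le\varepsilon\sqrt{kn}.\tag{1}$$
In particular, $a\le\varepsilon n$ and $a^2/k\le\varepsilon^2n$.

A *state* consists of:

- a rooted tree $F$ on the *placed* nodes, with a distinguished node $u$, the *tip*;
- the *pool* $W$ of all other nodes;
- a graph $H$ on $W$, which records the pairs declared incomparable.

Initially $F$ is a single node and $H$ has no edges. Write $H(X)$ for the set of neighbours of $X$ in $H$. A pool node is *busy* if its degree in $H$ exceeds $a$. The *weight* of $X\subseteq W$ is
$$\omega(X)=\sum_{x\in X}\max\{a,\deg_Hx\}.$$

A *completion* of a state is a rooted tree on $V$ that contains $F$, in which every pool node has its parent in $W\cup\{u\}$ and the ends of every edge of $H$ are incomparable.

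Besides adding edges to $H$, the adversary uses two operations. Nodes that become placed are removed from $W$ and $H$.

- **Hang $X=\{x_1,\dots,x_j\}\subseteq W$.** Choose distinct *helpers* $y_1,\dots,y_j\in W\setminus X$ that are pairwise nonadjacent and have no neighbour in $X$. Add the path $u\to y_1\to\dots\to y_j$ and the edges $y_i\to x_i$ to $F$. This places $2j$ nodes and gives $u$ one new child. Hanging the empty set does nothing.
- **Advance to $v$.** Here $v$ must be isolated in $H$. Add the edge $u\to v$ to $F$, and make $v$ the tip.

*Every completion of a later state is a completion of each earlier state.* This is immediate for adding an edge and for advancing. For hanging, the new branch is incomparable with the remaining pool. Within the branch, every comparable pair contains a helper, and so is not an edge of $H$.

Neither operation increases any degree in $H$.

**Lemma 4.** *Suppose $|W|\ge n/2$ and $\omega(X)\le n/20$. Let $Z$ be a set of at most $n/5$ nodes that contains all busy nodes. Then $X$ can be hung with no helper in $Z$.*

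*Proof.* Choose the helpers one at a time. We must avoid $Z$, the set $X\cup H(X)$, and the earlier helpers with their neighbours. The second set has at most $2\omega(X)$ nodes. Helpers are not busy, so the third has at most $|X|(a+1)\le2\omega(X)$ nodes. The total is at most $2n/5<|W|$. ∎

The next lemma ends both games. It shows that the adversary's answers can be realized, and that they do not determine the tree.

**Lemma 5.** *Suppose the tip has no children, no node is busy, and $|W|\ge3n/4$. Then there are two completions with different undirected edge sets, in which the tip and all pool nodes have at most $k+1$ children.*

*Proof.* Let $s=\lceil2a/k\rceil+1\ge2$. By (1),
$$sa\le2a^2/k+2a\le3\varepsilon n.$$
As $s(a+1)\le6\varepsilon n$, we can greedily choose an independent set $I$ of $H$ with $s$ nodes. We first isolate $I$ while keeping it in the pool.

For each $w\in I$ in turn, choose a pool node $v\notin I\cup H(I)$, and let $X=H(v)\cup H(w)$. This set has at most $2a$ nodes and is disjoint from $I\cup\{v\}$. Divide it into $k$ parts of at most $s$ nodes, so that each part has weight at most $3\varepsilon n$. Hang the parts one after another, using Lemma 4 with $Z=I\cup X\cup\{v\}$, which has at most $6\varepsilon n$ nodes. Now $v$ and $w$ are isolated. Advance to $v$.

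Each tip receives at most $k+1$ children, and each helper at most two. The whole process places at most $s(4a+1)\le15\varepsilon n$ nodes. Hence $|W|\ge n/2$ throughout, and all the choices above are possible.

Now properly colour $H-I$ with $\lfloor a\rfloor+1\le sk$ colours. Attach $I$ below the tip as a directed path, in any order. Arrange each nonempty colour class as a directed path and attach it to a node of $I$, with at most $k$ classes per node.

Two comparable pool nodes either share a colour or include a node of $I$, so they are not adjacent in $H$. The result is therefore a completion with the required bound on children. Two orders of $I$ with different first nodes give different undirected edge sets. ∎

Suppose that, after the first $m$ queries or an earlier halt, two distinct admissible trees agree with all answers. A correct algorithm cannot have halted, so it makes more than $m$ queries on these trees. We arrange this situation in each model.

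### C.7 Proof of Theorem 3

Put $k=\lfloor d/2\rfloor$, $a=\varepsilon\sqrt{kn}$ and $m=\lfloor\varepsilon an\rfloor$. Then (1) holds for large $n$, and $m=\Omega(\sqrt d\,n^{3/2})$.

*Answers.* Consider a query $Q(i,j)$ with $i\ne j$.

- If both nodes are in the pool, add the edge $ij$ to $H$ and answer 0.
- If only $i$ is in the pool, answer 0.
- If only $j$ is in the pool, answer 1 exactly when $i\preceq u$ in $F$.
- If both are placed, answer according to $F$.

Each answer is correct in every completion of the resulting state, and hence of every later state.

*Flushes.* The *load* is the sum of the degrees of the busy nodes. Whenever it reaches $\varepsilon n$, the adversary performs a *flush*, which hangs the set $B$ of all busy nodes and so resets the load to zero. One query raises the load by at most $2(a+1)\le4\varepsilon n$. Thus $|B|\le\omega(B)\le5\varepsilon n$ at all times. Every $k$-th flush is *advancing*, and the others are *plain*.

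- A plain flush hangs $B$, using Lemma 4 with $Z=B$.
- An advancing flush chooses a pool node $v\notin B$. It divides $H(v)\setminus B$ into $k$ parts of at most $\lceil a/k\rceil$ nodes, and adds $B$ to the first part. Each part has weight at most $5\varepsilon n+a^2/k+a\le7\varepsilon n$. The parts are hung using Lemma 4 with $Z=B\cup H(v)\cup\{v\}$, which has at most $7\varepsilon n$ nodes. The adversary then advances to $v$.

After $m$ queries, or when the algorithm halts, the adversary performs one final advancing flush. Any tip receives at most $k-1$ children from plain flushes and $k+1$ from an advancing flush. This is at most $2k\le d$ in total. Every other placed node has at most two children.

*Size of the pool.* At most $m$ edges are ever added, so at most $2m/a\le2\varepsilon n$ nodes are ever busy. With their helpers, they account for at most $4\varepsilon n$ placed nodes.

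Each flush other than the final one deletes at least $\varepsilon n/2$ edges. So there are at most $2m/(\varepsilon n)\le2a$ such flushes, and at most $2a/k+1$ advancing flushes altogether. Each advancing flush places at most $2a+1\le3a$ further nodes. The number of placed nodes is therefore at most
$$1+4\varepsilon n+3a(2a/k+1)\le9\varepsilon n.$$
This bound applies to every initial part of the play, so Lemma 4 is applicable each time it is used.

The final state satisfies the hypotheses of Lemma 5. Since $k+1\le d$, we obtain two admissible trees that agree with all answers. ∎

### C.8 Proof of Theorem 4

**The bound $\Omega(n^{4/3})$.** We use rooted trees with at most two children per node, which have maximum degree at most three. Put
$$k=1,\qquad a=n^{1/3},\qquad\tau=\lfloor\varepsilon n^{2/3}\rfloor,\qquad m=\lfloor\varepsilon^2n^{4/3}\rfloor.$$
Then (1) holds for large $n$, and $\tau a\le\varepsilon n$.

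The play is divided into rounds of $\tau$ queries. At the start of each round the tip $u$ has no children. Let $B$ be the set of nodes that are busy at that moment. This set stays fixed during the round. Let $Y$ be the set of pool nodes outside $B$ that are named in queries of the round, so $|Y|\le3\tau$.

*Answers.* On a query $S(x,y,z)$, the adversary joins in $H$ every two pool nodes among $x,y,z$. It then answers as follows.

1. If $y\in W$, it answers 0.
2. If $y$ is placed and $y\ne u$, it replaces each pool node among $x,z$ by $u$. It answers 1 exactly when the resulting nodes lie in different components of $F-y$.
3. If $y=u$, it answers 1 exactly when $x$ and $z$ lie in different sets among $F-u$, $B$ and $W\setminus B$.

A node on the path between $x$ and $z$ is an ancestor of one of them. In case 1, the node $y$ is an ancestor of neither in any completion, so the answer is correct. In case 2, all pool nodes lie in the same component of $T-y$ as $u$ in any completion $T$, so this answer is also correct. Case 3 is a promise that $B$ and $Y$ will lie in two different child subtrees of $u$.

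*Keeping the promise.* At the end of the round, choose $v\in W\setminus(B\cup Y)$ with no neighbour in $Y$. Hang $X=B\cup H(v)$, with no helper in $Z=B\cup Y\cup\{v\}$, and advance to $v$.

The set $X$ is disjoint from $Y$, so $Y$ stays in the pool and descends from $v$ in every later completion. The set $B$ lies in the branch just hung. Also, $F-u$ was empty or connected during the round, since $u$ had no children. Hence every answer in case 3 is correct in all later completions.

*Feasibility.* Assume for now that $|W|\ge n/2$. Edges added in the round have both ends in $B\cup Y$, so all other pool nodes remain non-busy. In particular, $Z$ contains every busy node, and the next round's set $B$ is contained in this round's set $Y$. In the first round $B$ is empty. Thus $|B|\le3\tau$ in every round, and $|Z|\le6\tau+1\le n/5$.

Each node of $Y$ had degree at most $a$ at the start of the round. So at most $3\tau a$ nodes outside $B\cup Y$ have a neighbour in $Y$. The choice of $v$ therefore excludes at most $6\tau+3\tau a\le9\varepsilon n$ nodes, and $v$ exists.

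Each node of $B$ had degree at most $a$ at the start of the previous round. Two rounds add at most $12\tau$ to the sum of all degrees. The set $H(v)\setminus B$ consists of at most $a$ non-busy nodes. Hence, for large $n$,
$$\omega(X)\le3\tau a+12\tau+a^2\le16\varepsilon n,$$
and Lemma 4 applies.

*Ending the game.* After $m$ queries, or when the algorithm halts, close the current round and play one more round with no queries. No busy node remains, and the tip has no children.

At most $3m$ edges were added, so at most $6m/a$ nodes were ever busy. There were at most $m/\tau+2\le3\varepsilon n^{2/3}$ rounds, and each placed at most $2|B|+3a$ nodes. The number of placed nodes is thus at most
$$1+12m/a+9\varepsilon n^{2/3}a\le10\varepsilon n.$$
This bound applies to every initial part of the play, which justifies the assumption $|W|\ge n/2$. Lemma 5 with $k=1$ now gives two different undirected trees of maximum degree at most three that agree with all answers.

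**The bound $\Omega(dn)$.** This bound is due to [8]. For completeness we give a short proof, following the argument of [10] for directed trees. For $d=3$ it follows from the first part, so let $d\ge4$.

Take $p=\lfloor n/(d-1)\rfloor$ hubs, attach $d-2$ leaves to each, and join the hubs and any leftover nodes in a path. This tree has maximum degree at most $d$.

Let $x,y$ be two of the leaves attached to one hub. Detaching $x$ and attaching it to $y$ gives another admissible tree. A query that does not name both $x$ and $y$ has the same answer in the two trees. So, on the first tree, a correct algorithm must name every such pair in some query. One query names three pairs, so at least $\frac p3\binom{d-2}{2}=\Omega(dn)$ queries are needed.

The larger of the two bounds is $\Omega(n^{4/3}+dn)$. ∎
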